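# Minimax discrimination of areal functional data without mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the classification of one site of a stationary field of labelled curves from the other sites of a convex region. No mixing condition is imposed. For every class of classifiers, every such region and every position of the site, we determine the minimax excess risk up to a factor that depends only on the dimension of the lattice. Near the centre of the region the rate is that of independent data. Near the boundary it is governed by two geometric invariants and by a combinatorial dimension that interpolates between those of Vapnik–Chervonenkis and Littlestone. The result extends to completely missing curves.

*Key words and phrases.* Functional data, random field, missing data, minimax risk, VC dimension, Littlestone dimension, Macbeath region.

## 1 Introduction

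In remote sensing, each pixel of an image carries a curve and a label, and an unknown label has to be recovered from the rest of the same image. Nonparametric methods for such data are usually justified by mixing conditions, see Biau and Cadre (2004), Carbon, Francq and Tran (2007) and Younso (2018). Younso (2020) classifies a site whose curve is missing from the curves of its neighbours. He proves consistency on a rectangle of $\mathbb Z^N$ under strong mixing of polynomial order greater than $2N$, a local dependence condition and a differentiation condition. Such conditions are hard to verify on one image. They also leave open how much accuracy is really lost because the pixels are dependent.

The answer depends on where the error is measured. At an *independent* test curve, dependence is costly. No rule is consistent for all ergodic processes (Nobel (1999)), and the available rates depend on the strength of the dependence (Deb and Mukherjee (2024), Young (2026)). We study the error at a site *of the observed field*, which is the relevant one for missing data. For time series, stationarity suffices for consistency in this sense, see Morvai, Yakowitz and Györfi (1996), Morvai, Yakowitz and Algoet (1997) and, for time-averaged errors, Hanneke (2022). Han, Jana and Wu (2023) obtain minimax prediction rates without mixing for finite Markov chains.

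In the present paper, we solve the minimax problem over all stationary fields. Let the field be observed on a convex region $\Omega$, let $\mathbf j$ be the site to classify, and let $\mathcal H$ be the class of classifiers with which we compete. We prove that the minimax excess risk is of exact order
$$\min\left\{1,\sqrt{\frac{d_T(\mathcal H)}{mT}}\right\},$$
and that the square root disappears when the labels are noise-free. Here $m$ is the volume of the largest part of $\Omega$ that is symmetric about $\mathbf j$, and $T$ measures the asymmetry of $\Omega$ about $\mathbf j$. The quantity $d_T(\mathcal H)$ is the number of points that $\mathcal H$ can shatter in $T$ adaptive rounds. There are no logarithmic factors.

At a central site, this is the classical rate for independent data (Talagrand (1994), Devroye, Györfi and Lugosi (1996)), so arbitrary dependence costs only a constant. At a corner, it is the rate of adversarial online classification (Littlestone (1988), Ben-David, Pál and Shalev-Shwartz (2009), Alon et al. (2021)). In general, the dimensions used in these two theories do not determine the risk. To our knowledge, the formula and the sharp regret bound in terms of $d_T$ behind it are new.

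Several ideas are borrowed. Placing the target at a random position in a window resembles the serial test of Besag and Clifford (1989) and the averaging used by Morvai, Yakowitz and Algoet (1997). Lemma 3.2 is a weighted form of the one-inclusion lemma of Haussler, Littlestone and Warmuth (1994). The potential in Lemma 3.3 follows Cover (1967) and Rakhlin, Shamir and Sridharan (2012), and its evaluation by subsampling and chaining is modelled on Haussler (1995) and Alon et al. (2021). Shattering by rounds of a fixed size is the op-rank of model theory, see Guingona and Hill (2015) and Chase and Freitag (2022).

Section 2 sets up the problem and describes the rule. Section 3 states the lemmas and the main results. Section 4 compares the resulting rates, and Section 5 contains the proofs.

## 2 Block window rule for discrimination at a missing site

Let $\mathcal E$ be a measurable space, typically a space of curves. Let $\{(X_{\mathbf i},Y_{\mathbf i})\}_{\mathbf i\in\mathbb Z^N}$ be a strictly stationary field with values in $\mathcal E\times\{-1,1\}$. We move the site $\mathbf j$ to the origin and put
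$$K=\Omega-\mathbf j,\qquad S=(K\cap\mathbb Z^N)\setminus\{0\}.$$
We observe $X_0$ and the pairs $(X_{\mathbf i},Y_{\mathbf i})$, $\mathbf i\in S$. The case where $X_0$ is also missing is treated in Theorem 3.2.

A *rule* is a measurable function $g$ of the observations with values in $[-1,1]$. It announces the label $1$ with probability $(1+g)/2$, so its error probability is $L(g)=\mathbb E(1-Y_0g)/2$. For a class $\mathcal H$ of functions $h:\mathcal E\to\{-1,1\}$, the minimax excess risk is
$$R(\mathcal H,K)=\inf_g\ \sup\Big\{L(g)-\inf_{h\in\mathcal H}\mathbb P\{h(X_0)\ne Y_0\}\Big\},$$
where the supremum runs over all stationary fields. We write $R_0(\mathcal H,K)$ when it runs only over the *noise-free* fields, those for which $Y_0=h(X_0)$ almost surely for some $h\in\mathcal H$.

A *window with $T$ blocks* is a nonempty finite set $W\subset\mathbb Z^N$ with a partition $W=W_1\cup\dots\cup W_T$. Empty blocks are allowed. The window *fits* $K$ if
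$$v-u\in K\qquad\text{whenever } u\in W_t,\ v\in W_s,\ s\le t. \tag{2.1}$$
A *predictor* on $W$ is a family of measurable functions $\psi_u((x_v,y_v)_{v\in W})\in[-1,1]$, $u\in W$, with the following restriction. For $u\in W_t$, the function $\psi_u$ depends only on the data in $W_1\cup\dots\cup W_t$, and not on $y_u$.

The rule places each site of the window in turn on the target and averages the predictions:
$$g=\frac1{|W|}\sum_{u\in W}\psi_u\big((X_{v-u},Y_{v-u})_{v\in W}\big). \tag{2.2}$$
If $W$ fits $K$, then $g$ uses only observed data. By stationarity,
$$L(g)=\frac1{|W|}\,\mathbb E\sum_{u\in W}\frac{1-Y_u\,\psi_u((X_v,Y_v)_{v\in W})}{2}. \tag{2.3}$$

## 3 General assumptions and main results

**Assumption 1.** The region $\Omega$ is compact and convex, and contains the pixel $\mathbf j+[-\frac12,\frac12]^N$.

**Assumption 2.** The class $\mathcal H$ is countable, consists of measurable functions, and has at least three elements.

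**Remark 3.1.** Assumption 1 covers every site of a lattice rectangle, corners included, on taking $\Omega=\prod_k[\frac12,n_k+\frac12]$. Countability serves only for measurability. The third element is needed only for the noise-free lower bound.

The geometry enters through
$$M=K\cap(-K),\qquad m=\operatorname{vol}(M),\qquad \tau=\min\{t\ge1:K\subset tM\},\qquad T=\lceil\tau\rceil .$$
The set $M$ is the region of Macbeath (1952), and $\tau$ is Minkowski's measure of asymmetry about the site.

To measure the complexity of a nonempty class $\mathcal G$, write $\mathcal G[A,y]$ for the functions of $\mathcal G$ that take the values $y\in\{-1,1\}^A$ on a finite set $A\subset\mathcal E$. The set $A$ is *shattered* if all these subclasses are nonempty. In particular, the empty set is shattered. Define $d_0(\mathcal G)=0$ and
$$d_t(\mathcal G)=\sup_{A\text{ shattered by }\mathcal G}\Big(|A|+\min_y d_{t-1}(\mathcal G[A,y])\Big). \tag{3.1}$$
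This is the value of a game with $t$ rounds. In each round the first player presents a shattered set, the second player labels it, and the class is restricted accordingly. The first player wants to present as many points as possible. Clearly $d_t(\mathcal G)$ is nondecreasing in $t$ and in $\mathcal G$.

Let $\Lambda_k(\mathcal G)$ be the supremum of the numbers of rounds for which the first player can guarantee to present exactly $k$ points in every round. Then $V=d_1(\mathcal H)$ is the VC dimension and $\Lambda=\Lambda_1(\mathcal H)$ is the Littlestone dimension. We have
$$\max\{V,\min(T,\Lambda)\}\le d_T(\mathcal H)\le\min\{TV,\Lambda\}. \tag{3.2}$$
The bound by $\Lambda$ is the case $k=1$ of Lemma 3.4 below, and the other bounds are immediate.

The main result rests on four lemmas. Part (ii) of the first is a version of the cap estimates of Ewald, Larman and Rogers (1970).

**Lemma 3.1.** *Under Assumption 1:*

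*(i) some window with $T$ blocks and at least $4^{-N}mT$ sites fits $K$;*

*(ii) there is a linear form $\lambda$ such that $-1\le\lambda\le T$ on $K$ and $K\cap\{\lambda\le1\}\subset(2N+1)M$.*

**Lemma 3.2.** *Let $J$ be finite, $P\subset\{-1,1\}^J$ and $w:P\to\{0,1,2,\dots\}$. Suppose that for every $s\ge0$, the set $\{w\le s\}$ shatters no set of more than $s$ coordinates. Then:*

*(i) there is an injection $p\mapsto A(p)$ from $P$ into the subsets of $J$ with $|A(p)|\le w(p)$;*

*(ii) there are functions $\varphi_u:\{-1,1\}^{J\setminus\{u\}}\to\{-1,1\}$ such that, for every $p\in P$, we have $\varphi_u(p|_{J\setminus\{u\}})\ne p_u$ for at most $w(p)$ indices $u$.*

**Lemma 3.3.** *Let $W$ be a window with $T$ blocks and $n$ sites. Let $\mathcal H$ satisfy Assumption 2, with $d=d_T(\mathcal H)<\infty$.*

*(i) Some $\{-1,1\}$-valued predictor makes at most $d$ errors on every data set labelled by a function of $\mathcal H$.*

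*(ii) Some predictor satisfies, on every data set,*
$$\sum_{u\in W}\frac{1-y_u\psi_u}2\le\min_{h\in\mathcal H}\sum_{u\in W}\mathbb 1_{\{h(x_u)\ne y_u\}}+22\sqrt{dn}.$$

**Lemma 3.4.** *For every nonempty class $\mathcal G$ and all $k\ge1$, $t\ge0$,*
$$d_t(\mathcal G)\le k\Lambda_k(\mathcal G)+(k-1)t.$$

**Theorem 3.1 (Minimax risk).** *Suppose that Assumptions 1 and 2 hold, and put*
$$\Delta=\min\Big\{1,\frac{d_T(\mathcal H)}{mT}\Big\}.$$
*Then*
$$\frac{\sqrt\Delta}{24\,(2N+2)^{N/2}}\le R(\mathcal H,K)\le 22\cdot2^N\sqrt\Delta,$$
$$\frac{\Delta}{24\,(2N+2)^{N}}\le R_0(\mathcal H,K)\le4^N\Delta .$$

The next theorem covers the setting of Younso (2020), where the target is classified from a vicinity $\nu$. It also covers a site surrounded by a patch of missing data.

**Theorem 3.2 (Missing curves).** *Suppose that Assumptions 1 and 2 hold. Let $r\ge1$ be an integer, $q=2r+1$ and $Q=[-r,r]^N\cap\mathbb Z^N$, and assume that $[-q,q]^N\subset K$.*

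*(i) Let $\nu\subset Q\setminus\{0\}$ have $l\ge1$ elements, let $X_{(\mathbf i)}=(X_{\mathbf i+\mathbf k})_{\mathbf k\in\nu}$, and let $\mathcal H$ be a class on $\mathcal E^l$. Suppose that we observe $X_{(0)}$ and the pairs on a set $S'$ with $S\setminus Q\subset S'\subset S$. Then the minimax excess risk over $\inf_h\mathbb P\{h(X_{(0)})\ne Y_0\}$ is of order $\sqrt\Delta$, with constants depending only on $N$ and $r$.*

*(ii) Let $\mathcal H$ be a class on $\mathcal E$, and suppose that we observe $X_0$ and the pairs on $S\setminus Q$. Then the minimax excess risk is of order*
$$\min\Big\{1,\sqrt{q^N d_T(\mathcal H)/(mT)}\Big\},$$
*with constants depending only on $N$.*

**Corollary 3.1 (Uniform consistency).** *Fix $\mathcal H$ satisfying Assumption 2. Take any sequence of regions and sites satisfying Assumption 1, with diameters tending to infinity. Then $R(\mathcal H,K)\to0$ if and only if either $\Lambda<\infty$, or $V<\infty$ and $m\to\infty$.*

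**Remark 3.2.** The values of $R$ and $R_0$ do not change if the fields are required to be finitely dependent, with an unspecified range. To see this, attach to each site an independent copy of a given field and an independent uniform priority. Let site $\mathbf i$ read coordinate $\mathbf i$ of the copy of highest priority within sup-distance $\rho$. The new field is stationary and $2\rho$-dependent. On any finite set, its law converges in total variation to the original law as $\rho\to\infty$. Thus a mixing condition with an unspecified constant does not improve the minimax risk.

**Remark 3.3.** Some condition on the shape of the observed set is necessary. Delete the sublattice $q\mathbb Z^N$ from $S$. Give all sites of a uniformly chosen coset one common fair label and one curve at which two members of $\mathcal H$ disagree. Give the other sites a fixed curve and independent fair labels. Conditioning on the common label shows that the minimax excess risk is at least $q^{-N}/2$, however large the region is.

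## 4 Comparison studies

The following comparisons are consequences of Section 3. The constants implicit in $\asymp$ depend only on $N$, and all rates are understood to be truncated at $1$.

### Comparison with independent data

Take a rectangle with $\hat{\mathbf n}=n_1\cdots n_N$ sites, and put $a_k=\min(j_k,n_k+1-j_k)$. Then
$$m=\prod_k(2a_k-1),\qquad T\asymp\max_k n_k/a_k .$$
If $a_k\ge n_k/4$ for all $k$, then (3.2) gives
$$R\asymp\sqrt{V/\hat{\mathbf n}},\qquad R_0\asymp V/\hat{\mathbf n}.$$
These are the rates for $\hat{\mathbf n}$ independent observations.

At every site we have $R\le22\cdot2^N\sqrt{V/m}$, and the average of $m^{-1/2}$ over the rectangle is at most $4^N\hat{\mathbf n}^{-1/2}$. Hence the rate $\sqrt{V/\hat{\mathbf n}}$ also holds on average over the whole image.

For forecasting a time series from its $n$ past values, $m=1$ and $T=2n+1$. Then (3.2) gives $R\asymp\sqrt{\Lambda/n}$.

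### Comparison between sites

For the classifiers that are constant on each of $p\ge2$ given nonempty cells, $d_T=p$. For the affine classifiers with rational coefficients, applied to the first $p$ basis coefficients of a curve, $pT\le d_T\le(p+1)T$. The lower bound holds because these classifiers can set an arbitrary positive rational threshold on each of the $p$ coordinate half-axes. Table 1 gives the resulting rates in the plane.

**Table 1** *Orders of magnitude for a square of side $\rho$ and a disc of radius $\rho$*

| Site | $m$ | $T$ | $R$, cell classifiers | $R$, affine classifiers |
|---|---|---|---|---|
| Centre | $\rho^2$ | $1$ | $\sqrt p\,\rho^{-1}$ | $\sqrt p\,\rho^{-1}$ |
| Middle of a side | $\rho$ | $\rho$ | $\sqrt p\,\rho^{-1}$ | $\sqrt p\,\rho^{-1/2}$ |
| Rim of the disc | $\rho^{1/2}$ | $\rho$ | $\sqrt p\,\rho^{-3/4}$ | $\sqrt p\,\rho^{-1/4}$ |
| Corner | $1$ | $\rho$ | $\sqrt p\,\rho^{-1/2}$ | $1$ |

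The pair $(V,\Lambda)$ does not determine the risk. By (3.1), $d_T$ is additive for products of classes on disjoint domains, and a class of $2^L$ thresholds has $d_T=\min(T,L)$. Take $p$ such factors, first with all $L=p$, and then with $L=1,\dots,1,p^2-p+1$. Both products have $V=p$ and $\Lambda=p^2$. However, $d_p$ equals $p^2$ for the first and $2p-1$ for the second.

### Comparison with the theorem of Younso (2020)

Let $\mathcal E$ be a separable metric space, and take nested finite partitions that generate the Borel sets of $\mathcal E^l$. Apply Theorem 3.2(i) to the cell classifiers, moving along the partitions so slowly that the number of cells is $o(mT)$. By martingale convergence, the best error in the class tends to the Bayes risk $L^*$ based on $X_{(0)}$. We obtain rules with $\limsup L(g)\le L^*$ for every stationary field, with no mixing, local dependence or differentiation condition.

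These rules are not the moving window rule of that paper, and the conclusion concerns the missing site rather than an independent test curve. For general $\mathcal H$, we make no claim of computational efficiency.

## 5 Proofs

**Proof of Lemma 3.1.** (i) Let $\|\cdot\|_M$ be the norm with unit ball $M$, and choose $p\in K$ with $\|p\|_M=\tau$. The sets
$$Z_t=\operatorname{int}(M/4)-\frac{t}{2\tau}\,p,\qquad t=1,\dots,T,$$
are open balls of radius $1/4$ whose centres are at least $1/2$ apart. So they are disjoint, with total volume $4^{-N}mT$. Averaging over $z\in[0,1)^N$ gives a $z$ for which the sets $W_t=(z+Z_t)\cap\mathbb Z^N$ have at least this many points in total. If $s\le t$, then $0\le t-s<\tau$, and
$$W_s-W_t\subset\tfrac12M+\frac{t-s}{2\tau}\,p\subset\tfrac12K+\tfrac12K=K .$$

(ii) Let $K^*$ be the convex body of linear forms that are at least $-1$ on $K$. By the bipolar theorem, $K$ is the set of points at which all these forms are at least $-1$. Let $\lambda$ be the centroid of $K^*$. For $x\in K$ we have $-x/\tau\in K$, so $-1\le\lambda(x)\le\tau\le T$.

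A convex body $C\subset\mathbb R^N$ with centroid $0$ satisfies $-C\subset NC$ (Minkowski; see Schneider (2014)). Hence $\lambda-(\mu-\lambda)/N\in K^*$ for every $\mu\in K^*$. If $x\in K$ and $\lambda(x)\le1$, this gives
$$\mu(x)\le(N+1)\lambda(x)+N\le2N+1 .$$
Therefore $-x/(2N+1)\in K$. Also $x/(2N+1)\in K$, so $x\in(2N+1)M$. □

**Proof of Lemma 3.2.** (i) By the lemma of Sauer (1972), the size of $\{w\le s\}$ is at most the number of subsets of $J$ with at most $s$ elements. List the patterns by increasing weight and the subsets by increasing size, and match them in order.

(ii) Join two patterns by an edge if they differ in exactly one coordinate. We first show, by induction on $|J|$, that the number of edges satisfies
$$e(P)\le\sum_{p\in P}w(p). \tag{5.1}$$
This is trivial for $J=\emptyset$. Otherwise fix $u\in J$. Let $P'$ be the projection of $P$ on $J\setminus\{u\}$, and let $P''\subset P'$ consist of the patterns with two extensions in $P$. There are $|P''|$ edges in direction $u$. An edge of $P'$ has at most two lifts, and has two only if it is an edge of $P''$. Thus
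$$e(P)\le e(P')+e(P'')+|P''| .$$

On $P'$, let $w'$ be the least weight of an extension. The set $\{w'\le s\}$ is the projection of $\{w\le s\}$, so $w'$ satisfies the hypothesis. On $P''$, let $w''$ be the larger of the two weights, minus one. If $\{w''\le s\}$ is nonempty and shatters $A$, then $\{w\le s+1\}$ shatters $A\cup\{u\}$, so $|A|\le s$. Hence $w''$ is nonnegative and satisfies the hypothesis too. By induction,
$$e(P)\le\sum_{P'}w'+\sum_{P''}(w''+1)=\sum_Pw .$$

The hypothesis passes to subsets of $P$. So by (5.1), any set of edges has size at most the total weight of its set of endpoints. By Hall's marriage theorem, each edge can be assigned to one of its endpoints so that $p$ receives at most $w(p)$ edges.

Define $\varphi_u$ as follows. If its argument has one completion in $P$, predict according to that completion. If it has two, follow the one that did not receive the edge between them. If it has none, predict $1$. Then the errors on $p$ correspond to the edges received by $p$. □

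**Proof of Lemma 3.3.** *Step 1: learning from a subset.* Fix curves $(x_u)_{u\in W}$, a subset $I\subset W$, and labels $v_u=h(x_u)$ with $h\in\mathcal H$. Let $\mathcal H_t$ consist of the functions that agree with $v$ on $I\cap(W_1\cup\dots\cup W_t)$, with $\mathcal H_0=\mathcal H$.

For $J\subset W_t$, let $P_J$ be the set of patterns of $\mathcal H_{t-1}$ on $(x_u)_{u\in J}$. Write $\mathcal H_{t-1}[p]$ for the subclass with pattern $p$, and put
$$w(p)=d_{T-t+1}(\mathcal H_{t-1})-d_{T-t}(\mathcal H_{t-1}[p])\ge0 .$$
Suppose that $\{w\le s\}$ shatters $a$ coordinates. Presenting the corresponding curves in (3.1) gives
$$d_{T-t+1}(\mathcal H_{t-1})\ge a+d_{T-t+1}(\mathcal H_{t-1})-s,$$
so $a\le s$. Thus Lemma 3.2 applies. We fix its injection and its functions once and for all, for each weighted set of patterns. With $J=I\cap W_t$, the weights of the true patterns telescope:
$$\sum_{t=1}^Tw(v|_{I\cap W_t})=\sum_{t=1}^T\big[d_{T-t+1}(\mathcal H_{t-1})-d_{T-t}(\mathcal H_t)\big]=d . \tag{5.2}$$

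For $u\in W_t$, let $F_u(I)$ be the prediction of $v_u$ given by Lemma 3.2(ii) with $J=(I\cap W_t)\cup\{u\}$. It depends on $I$ only through $I\setminus\{u\}$. By (5.2),
$$\#\{u\in I:F_u(I)\ne v_u\}\le d . \tag{5.3}$$

Taking $I=W$ proves (i), with the prediction $1$ if the earlier blocks are inconsistent with $\mathcal H$. For measurability, note that a strategy guaranteeing a finite value in (3.1) involves only finitely many functions. So $d_t(\mathcal G)$ is the supremum of $d_t$ over the finite subclasses of $\mathcal G$. Since $\mathcal H$ is countable, the weights are measurable functions of the data.

*Step 2: coding.* Lemma 3.2(i), applied block by block, encodes $v|_I$ by a set $A\subset I$. By (5.2), $|A|\le d$. The labels on $I\cap(W_1\cup\dots\cup W_t)$ can be decoded recursively from $I$, $A$ and the curves in the first $t$ blocks.

For an arbitrary $A\subset I$, define $f(I,A)\in\{-1,1\}^W$ by running this decoder. For $u\in W_t$, the coordinate $f_u$ is the decoded label if $u\in I$, and is $F_u(I)$, computed from the decoded labels, if $u\notin I$. If decoding fails at or before block $t$, put $f_u=1$. For fixed $I$ and $A$, the coordinates in $W_t$ depend only on the curves in the first $t$ blocks.

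Now let $I$ contain each site independently with probability $\pi$, and let $A$ be the code of $v|_I$. Since $F_u(I)$ is independent of the event $\{u\in I\}$, (5.3) gives
$$\mathbb E\,\#\{u:f_u(I,A)\ne v_u\}=\frac{1-\pi}{\pi}\,\mathbb E\,\#\{u\in I:F_u(I)\ne v_u\}\le\frac d\pi . \tag{5.4}$$

*Step 3: chaining.* Let $(\varepsilon_u)_{u\in W}$ be independent fair signs. Call a family indexed by $W$ *predictable* if its members in $W_t$ depend only on the signs in earlier blocks. We claim that for predictable curves,
$$\mathbb E\max_{h\in\mathcal H}\sum_{u\in W}\varepsilon_uh(x_u)\le44\sqrt{dn}. \tag{5.5}$$
We have $d\ge1$, and we may assume $d\le n$. Let $v$ be a maximizing pattern, chosen as a function of $\varepsilon$, and put $\kappa=\lfloor\log_2(n/d)\rfloor$.

For $0\le k\le\kappa$, let $I_k$ be a random subset of rate $2^{-k}$, independent of $\varepsilon$. Let $A_k$ be the code of $v|_{I_k}$, and put $f^k=f(I_k,A_k)$. Then $f^0=v$. With $f^{\kappa+1}=0$ and $\gamma^k=f^k-f^{k+1}$, we have $v=\sum_{k=0}^\kappa\gamma^k$. Applying (5.4) conditionally on $\varepsilon$ gives, for $k<\kappa$,
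$$\mathbb E\|\gamma^k\|_2^2\le4(d2^k+d2^{k+1})=12\,d2^k .$$
The same bound holds for $k=\kappa$, because $\|\gamma^\kappa\|_2^2=n<2d2^\kappa$.

Given the sets $I_k$, the vector $\gamma^k$ belongs to a family $\Gamma_k$ of predictable vectors, indexed by the possible codes $A_k$ and $A_{k+1}$ (by $A_\kappa$ alone if $k=\kappa$). For $0<z\le1$, a set $I$ has at most $z^{-d}e^{z|I|}$ subsets of size at most $d$. Taking $z=d2^k/n$ for both codes gives
$$\mathbb E\log|\Gamma_k|\le2d\log\frac{en}{d2^k}\le2d\,\big(1+(\kappa-k+1)\log2\big).$$

For a predictable $\gamma$ and $\beta>0$, successive conditioning shows that
$$\mathbb E\exp\big(\beta\langle\varepsilon,\gamma\rangle-\beta^2\|\gamma\|_2^2/2\big)\le1 .$$
Summing over $\Gamma_k$ and using Jensen's inequality, we get
$$\mathbb E\langle\varepsilon,\gamma^k\rangle\le\frac{\mathbb E\log|\Gamma_k|}{\beta}+\frac\beta2\,\mathbb E\|\gamma^k\|_2^2 .$$
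Optimize over $\beta$, put $s=\kappa-k$, and use $d2^k\le n2^{-s}$. This yields
$$\mathbb E\langle\varepsilon,v\rangle\le\sqrt{48\,dn}\,\sum_{s\ge0}2^{-s/2}\sqrt{1+(s+1)\log2}.$$
By concavity, the series is at most $c\sqrt{1+c\log2}<6.27$, where $c=2+\sqrt2$. This proves (5.5).

*Step 4: the predictor.* Define functions $\Phi_t$ of the data in the first $t$ blocks by backward recursion. Put $\Phi_T=\max_h\sum_uy_uh(x_u)$. To obtain $\Phi_{t-1}$, average $\Phi_t$ over fair labels in $W_t$, and then take the supremum over the curves in $W_t$.

Each $\Phi_t$ is measurable, being the increasing limit of its analogues for finite subclasses. It changes by at most $2$ when one label is flipped. Choosing nearly optimal curves at each stage produces a predictable family, so $\Phi_0\le44\sqrt{dn}$ by (5.5).

Order the sites of $W_t$. For $u\in W_t$ and $y=\pm1$, let $E_u(y)$ be the mean of $\Phi_t$ when the labels before $u$ have their actual values, $y_u=y$, and the labels after $u$ are fair signs. Then
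$$\psi_u=\tfrac12\big(E_u(1)-E_u(-1)\big)\in[-1,1]$$
defines a predictor, and
$$y_u\psi_u=E_u(y_u)-\tfrac12\big(E_u(1)+E_u(-1)\big).$$
Over $W_t$, these terms telescope to $\Phi_t$ minus its mean over the labels in $W_t$. That mean is at most $\Phi_{t-1}$. Hence $\sum_uy_u\psi_u\ge\Phi_T-\Phi_0$. Since $(n-\Phi_T)/2$ is the least number of errors of a function of $\mathcal H$, (ii) follows. □

**Proof of Lemma 3.4.** We may assume $\Lambda_k(\mathcal G)<\infty$, and we use induction on $t$. The case $t=0$ is trivial. Split a shattered set $A$ into $a=\lfloor|A|/k\rfloor$ sets of size $k$ and a remainder of size at most $k-1$.

Label the sets of size $k$ one after another. Each is shattered by the current class, so by the definition of $\Lambda_k$ it has a labelling that lowers $\Lambda_k$ by at least one. Label the remainder arbitrarily. For the resulting $y$,
$$|A|+d_{t-1}(\mathcal G[A,y])\le|A|+k(\Lambda_k(\mathcal G)-a)+(k-1)(t-1)\le k\Lambda_k(\mathcal G)+(k-1)t .\qquad\square$$

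**Proof of Theorem 3.1.** *Upper bounds.* They are trivial if $\Delta=1$. Otherwise, use the rule (2.2) with the window of Lemma 3.1(i) and the predictors of Lemma 3.3. In (2.3), bound the expectation of the minimum over $h$ by the infimum of the expectations. With $d=d_T(\mathcal H)$, this gives
$$R\le22\sqrt{d/|W|},\qquad R_0\le d/|W| .$$
It remains to use $|W|\ge4^{-N}mT$.

*Lower bounds, Step 1: a stationary arrangement of cells.* Let $F=(2N+1)M\cap\mathbb Z^N$ and $B=|F|$. The unit pixels centred at the points of $F$ lie in $(2N+2)M$, so
$$B\le(2N+2)^Nm. \tag{5.6}$$
Greedy colouring of a large discrete torus gives a periodic map $\chi:\mathbb Z^N\to\mathbb Z/B\mathbb Z$ such that $\chi(\mathbf i)\ne\chi(\mathbf i')$ whenever $\mathbf i-\mathbf i'\in F\setminus\{0\}$. The *colour* of $\mathbf i$ is $\chi(\mathbf i+U)+U'$, where $U$ is uniform on the torus and $U'$ is uniform on $\mathbb Z/B\mathbb Z$.

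Let $\lambda$ be the form of Lemma 3.1(ii), and let $\Theta$ be uniform on $[0,3T)$, with $U,U',\Theta$ independent. For $1\le t\le T$, say that $\mathbf i$ is in *layer* $t$ if
$$(\Theta-\lambda(\mathbf i))\bmod3T\in[2t-2,\,2t-1).$$
A *cell* is a pair consisting of a layer and a colour. Some sites belong to no cell. The arrangement is stationary, and the origin belongs to each of the $BT$ cells with probability $1/(3BT)$. It has the following property.

(∗) *If the origin is in layer $t$, then no site of $S$ is in a later layer or in the cell of the origin.*

Indeed, for $\mathbf i\in S$ we have $\Theta-\lambda(\mathbf i)\in[-T,2t)$. Negative values are reduced to $[2T,3T)$, which meets no layer. So no later layer occurs. If $\mathbf i$ is in layer $t$, then $|\lambda(\mathbf i)|<1$. Hence $\mathbf i\in F\setminus\{0\}$, and its colour differs from that of the origin.

*Step 2: rounds of equal size.* Put
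$$D=\min\{d_T(\mathcal H),BT\},\qquad k=\lceil D/(2T)\rceil,\qquad L=\min\{\Lambda_k(\mathcal H),T\}.$$
Since $(k-1)T<D/2$, Lemma 3.4 gives $k\Lambda_k(\mathcal H)\ge D/2$. Also $kT\ge D/2$. Hence
$$1\le k\le B,\qquad1\le L\le T,\qquad kL\ge D/2 .$$
Fix a strategy of the first player that presents $k$ points in each of $L$ rounds. Give each round $\lfloor T/L\rfloor$ consecutive layers, in increasing order. Within these layers, give each of its $k$ points a separate set of $\lfloor B/k\rfloor$ colours. This defines $kL$ disjoint groups of cells, each of size
$$a=\lfloor T/L\rfloor\lfloor B/k\rfloor\ge\frac{BT}{4kL}.$$

*Step 3: noisy labels.* Give each cell $c$ of these groups an independent fair label $\varepsilon_c$. Play the strategy, and answer each presented point with the majority label of its group, taking $1$ in a tie. Let $x_c$ be the point attached to the group of $c$.

Every site of cell $c$ receives the pair $(x_c,\varepsilon_c)$. All other sites receive a fixed curve and independent fair labels. Conditionally on the table $(\varepsilon_c)$, this is a stationary field, and
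$$\mathbb P\{h(X_0)\ne Y_0\mid(\varepsilon_c)\}=\frac12-\frac1{6BT}\sum_c\varepsilon_ch(x_c).$$

Some $h\in\mathcal H$ agrees with all the majority labels. A sum of $a$ fair signs has mean absolute value at least $\sqrt{a/2}$ (Szarek (1976)). Therefore
$$\mathbb E\max_h\sum_c\varepsilon_ch(x_c)\ge kL\sqrt{a/2}\ge\tfrac14\sqrt{DBT}.$$

On the other hand, condition on $(U,U',\Theta)$ and leave the table random. The curves of a round depend only on labels of earlier rounds. By (∗), the observations therefore do not involve the sign that defines $Y_0$. The same is true when the origin is outside the groups. So every rule has error exactly $1/2$ on average over the table. For some table, its excess risk is at least $\frac1{24}\sqrt{D/(BT)}$. By (5.6),
$$\frac D{BT}\ge(2N+2)^{-N}\Delta,$$
which gives the lower bound on $R$.

*Step 4: noise-free labels.* Reduce each group to a single cell, and give all remaining sites one fixed pair $(x_*,y_*)$, chosen as follows.

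If $kL\ge2$, let $x_*$ be a point of the first round, and freeze the label of its cell at $y_*=1$. If $kL=1$, take any $x_*$. By Assumption 2, two distinct functions of $\mathcal H$ have a common value $y_*$ at $x_*$. Put in the only cell a point at which they differ.

In both cases every table defines a noise-free stationary field, and at least $kL/2\ge D/4$ cells carry independent fair labels. As in Step 3, when the origin is in one of these cells, every rule errs with probability $1/2$ on average over the table. Hence
$$R_0\ge\frac12\cdot\frac D4\cdot\frac1{3BT}\ge\frac{\Delta}{24\,(2N+2)^N}.\qquad\square$$

**Proof of Theorem 3.2.** Replacing $K$ by $cK$ multiplies $m$ by $c^N$ and leaves $T$ unchanged. So it suffices to bound each risk by values of $R(\mathcal H,cK)$. All the dilates used below contain the unit pixel. Note also that $Q\subset K/2$.

*Upper bounds.* If $\mathbf i\ne0$ is a lattice point of $K/(2q)$, then $q\mathbf i+Q\subset S\setminus Q$. Apply Theorem 3.1 to the stationary field $(X_{(q\mathbf i)},Y_{q\mathbf i})$ in case (i), and to $(X_{q\mathbf i},Y_{q\mathbf i})$ in case (ii). Both risks are at most $R(\mathcal H,K/(2q))$.

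*Lower bound in (i).* Start from any stationary field $(X',Y')$ with values in $\mathcal E^l\times\{-1,1\}$, and let $\xi$ be independent and uniform on $Q$. Put the label $Y'_{\mathbf i}$ at $q\mathbf i+\xi$ and the components of $X'_{\mathbf i}$ on $q\mathbf i+\xi+\nu$. Fill the other positions with a fixed curve and independent fair labels. The new field is stationary.

If $\xi\ne0$, every rule and every $h$ err with probability $1/2$. If $\xi=0$, then $(X_{(0)},Y_0)=(X'_0,Y'_0)$. The observations are then a function of independent signs, of $X'_0$, and of the pairs $(X'_{\mathbf i},Y'_{\mathbf i})$ with $\mathbf i\ne0$ and $q\mathbf i\in K+Q\subset2K$. So any rule induces a rule for $(X',Y')$ on $2K/q$, whose excess risk is $q^N$ times as large. The risk is therefore at least $q^{-N}R(\mathcal H,2K/q)$.

*Lower bound in (ii).* Start from a stationary field $(X',Y')$ with values in $\mathcal E\times\{-1,1\}$, and let $\xi$ be independent and uniform on $\{0,\dots,r\}^N$. Copy $(X'_{\mathbf i},Y'_{\mathbf i})$ to all sites of the block $(r+1)\mathbf i-\xi+\{0,\dots,r\}^N$. The new field is stationary.

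The block with $\mathbf i=0$ contains the origin and lies in $Q$. Every block that meets $K$ has $(r+1)\mathbf i\in2K$. Hence the risk is at least $R(\mathcal H,2K/(r+1))$. Since $r+1\ge q/2$, the result follows. □

**Proof of Corollary 3.1.** Let $\delta$ be the diameter of $K$ in the sup-norm. The set $M$ contains the unit pixel and two opposite points of sup-norm at least $\delta/(2T)$. It therefore contains a double pyramid of volume at least $\delta/(NT)$. So $mT\ge\delta/N\to\infty$.

By (3.2), $\Delta\le\min\{\Lambda/(mT),V/m\}$, which proves sufficiency. Conversely, if $V=\infty$, then $\Delta=1$. If $\Lambda=\infty$, then $d_T\ge T$ and $\Delta\ge1/m$, so $m\to\infty$ is necessary. □
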